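\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\Nm}{\mathsf{N}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{On the Equilibria of Adversarial Inverse Reinforcement Learning:\\
Reward Recovery Requires Deterministic Dynamics\\ and Collapses in High Dimension}
\author{Claude}
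\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial inverse reinforcement learning (AIRL) is designed to learn a reward that stays valid when the dynamics change. Its known transfer guarantees assume that training reproduces the expert. We remove this assumption and study the equilibria of the training procedure itself. In every finite environment an equilibrium exists. AIRL recovers the true reward up to a constant if and only if the dynamics are deterministic and satisfy a rank condition: \textbf{one random transition makes every equilibrium wrong for almost every reward}. We compute the bias to first order. We then let the number of states $n$ tend to infinity under the flat Dirichlet prior, a model in which AIRL has been argued to transfer robustly. With high probability, for all experts at once, the equilibrium is unique and attracts every initialization. Its reward keeps only a fraction $O(1/n)$ of the variation of the true reward. The same collapse occurs with obstacle patterns of arbitrary rank. Rescaling does not repair it. With $m$ actions and bounded rewards, the correlation between the learned and the true reward tends to exactly $\sqrt{1-1/m}$. For delocalized rewards we find the limit at every scale and show that it equals the normalized return in a new environment. These failures occur with infinite data and exact policy optimization.
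\end{abstract}

\noindent
{\it Keywords:} Adversarial inverse reinforcement learning, equilibrium, stochastic dynamics, random matrix theory, reward transfer

\section{Introduction\label{sec_intro}}
Inverse reinforcement learning (IRL) \citep{ng2000} explains demonstrations by a reward, in the hope that this reward remains useful under new dynamics. An optimal policy does not distinguish a reward from its shaped versions \citep{ng1999}, whereas transfer to arbitrary dynamics requires the reward up to a constant. Adversarial inverse reinforcement learning (AIRL) \citep{fu2018} is a standard model-free answer. Its discriminator contains a state-only reward $g$ and a separate shaping term $h$. Theorem C.1 of \citet{fu2018} shows that $g$ is correct if the dynamics are deterministic and decomposable, and if training has reached the advantage function of the expert.

\citet{zhang2024b} ask whether AIRL stays reliable when the state space is large and the transition matrix $\mathbf P$ cannot be observed. They place a flat Dirichlet prior on $\mathbf P$ and prove that $\rank(\mathbf P-I)=|\mathcal S|-1$ holds robustly. From this they conclude that poor transfer is caused by the reinforcement learning (RL) algorithm inside AIRL, and not by the design of AIRL. Their transfer theorem, however, starts from the hypothesis that the learned reward reproduces the expert's policy. The underlying question is therefore still open: \textbf{Which reward does AIRL actually learn when the dynamics are stochastic?}

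We answer it for tabular AIRL with infinite data and exact policy optimization, so that no error can be blamed on sampling or on the RL algorithm. Let $n$ and $m$ be the numbers of states and actions.
\begin{itemize}
\item[(i)] \emph{Every finite environment.} Equilibria exist. Under deterministic dynamics all of them reproduce the expert, which supplies the hypothesis that \citet{fu2018} assume. Under any other dynamics, for almost every true reward, none of them recovers it up to a constant (Theorem \ref{thm_dichotomy}). Theorem \ref{thm_bias} gives the bias to first order.
\item[(ii)] \emph{High dimension.} Under the Dirichlet prior the reward is identifiable almost surely. Yet AIRL has a single, globally attracting equilibrium, whose policy is nearly uniform whatever the expert does. Its reward is a logarithm of visitation ratios (Theorem \ref{thm_collapse}). The collapse extends to informative priors of any rank (Theorem \ref{thm_mask}), a regime that \citet{zhang2024b} leave open.
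\item[(iii)] \emph{Transfer.} The direction of the learned reward is wrong as well as its scale. We compute its limiting correlation with the true reward (Theorem \ref{thm_corr}) and its return in an independent target environment (Theorem \ref{thm_transfer}). With two actions, AIRL obtains at most $71\%$ of the possible improvement over a random policy.
\end{itemize}
Thus, in the model of \citet{zhang2024b}, the limit on transfer is a property of AIRL itself. The cause is a hidden penalty. Once the policy is optimized, the discriminator loss charges the learned value function for every fluctuation due to transition noise (Lemma \ref{lem_loss}).

Sections \ref{sec_related} and \ref{sec_back} cover earlier work and notation. Section \ref{sec_condition} proves (i) and (ii), and Section \ref{sec_transfer} proves (iii). Section \ref{sec_examples} evaluates the formulas in examples, and Section \ref{sec_conc} lists open questions.

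\section{Related Work\label{sec_related}}
\citet{cao2021} and \citet{rolland2022} give rank conditions under which an entropy-regularized expert \citep{ziebart2010} determines its reward. \citet{sk2023,sk2024} relate identification to transfer. These works describe the information contained in the expert's policy. We ask whether AIRL extracts it.

\citet{gleave2022} give a careful account of the deterministic theory of AIRL. \citet{ni2020} and \citet{arenz2020} note that its gradient need not agree with that of maximum entropy IRL before the expert is matched, and the latter prove convergence when the discriminator represents the exact density ratio. \citet{zhang2024a,zhang2024b} study the condition on $\rank(\mathbf P-I)$ and the choice of RL algorithm.

The works closest to ours are \citet{zhan2024} and \citet{kang2026}. The former report that AIRL degrades under transition noise and replace $h(s')$ by its mean under a learned model. The latter explains that a logit containing the realized next state is incompatible with the stochastic Bellman identity. So it is known that the discriminator is misspecified. This does not decide whether $g$ is wrong, since the error could be absorbed by $h$ or could leave the minimizer in place. To our knowledge, the equilibria of the misspecified procedure have not been determined before.

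Several ingredients have precedents elsewhere. The penalty in Lemma \ref{lem_loss} is analogous to the variance term in Bellman residual minimization \citep{baird1995,antos2008}. Singular values of Dirichlet Markov matrices were studied by \citet{chafai2010} and \citet{bordenave2012}. The statistic that emerges in Section \ref{sec_transfer} is a multiclass Hebb rule, and for two actions and a noiseless expert its correlation is the classical perceptron overlap \citep{vallet1989}.

\section{Backgrounds and Notation\label{sec_back}}
\subsection{Markov Decision Process}
There are $n=|\mathcal S|\ge2$ states and $m=|\mathcal A|\ge2$ actions. The dynamics are $p(s'|s,a)$, the discount factor is $\gamma\in(0,1)$, and the initial distribution $d_0$ is positive. The dynamics are \emph{deterministic} if every $p(\cdot|s,a)$ is a point mass. Let $P_a$ be the transition matrix of action $a$. For a policy $\pi$ write $\pi_a=\pi(a|\cdot)$ and
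\[
P_\pi=\sum_a\diag(\pi_a)P_a,\qquad d_\pi=(1-\gamma)(I-\gamma P_\pi^\top)^{-1}d_0,\qquad d_\pi^+=P_\pi^\top d_\pi .
\]
The discounted distribution of transitions is $\mu_\pi(s,a,s')=d_\pi(s)\pi(a|s)p(s'|s,a)$, and $\ip{\mu}{\varphi}$ denotes the integral of $\varphi$. Since $d_\pi=(1-\gamma)d_0+\gamma d_\pi^+$,
\begin{align}\label{flow}
\ip{\mu_\pi}{\gamma k(s')-k(s)}=-(1-\gamma)d_0^\top k\qquad\text{for all }\pi\text{ and }k\in\R^n .
\end{align}
A bar refers to the uniform policy $\bar\pi$, as in $\bar P,\bar d,\bar\mu$. A subscript $E$ refers to the expert policy $\pi_E$.

A state-only reward $r\in\R^n$ has a soft value function $V_r$ and a soft-optimal policy $\pi_r$, determined by
\begin{align}\label{bellman}
V_r=r+\log\Big(\frac1m\sum_ae^{\gamma P_aV_r}\Big),\qquad \log\big(m\pi_r(a|\cdot)\big)=r+\gamma P_aV_r-V_r .
\end{align}
The map $r\mapsto V_r$ is a bijection of $\R^n$. Its inverse is explicit and has Jacobian $I-\gamma P_{\pi_r}$, so the map is real analytic. Moreover, $V_g-V_r$ is constant exactly when $g-r$ is constant.

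\subsection{Adversarial Inverse Reinforcement Learning}
AIRL uses the discriminator
\[
D(s,a,s')=\frac{e^{f(s,s')}}{e^{f(s,s')}+m\pi(a|s)},\qquad f=f_{g,h}=g(s)+\gamma h(s')-h(s),\qquad g,h\in\R^n.
\]
The factor $m$ is a normalization that only adds $\log m$ to $g$. The logit is $\ell=f-\lambda$, where $\lambda=\log(m\pi)$. Let $\T$ be the set of triples with $p(s'|s,a)>0$. The functions $f_{g,h}$ on $\T$ form the vector space $\F$ of all $\alpha(s)+\beta(s')$, with $g=\alpha+\beta/\gamma$ and $h=\beta/\gamma$.

For a positive policy $\pi$, the \emph{discriminator step} minimizes the logistic loss
\begin{align}
L_\pi(f)&=\ip{\mu_E}{\log(1+e^{-\ell})}+\ip{\mu_\pi}{\log(1+e^{\ell})},\notag\\
\text{with derivative}\qquad {\rm d}L_\pi(f)[\varphi]&=\ip{\mu_E+\mu_\pi}{D\varphi}-\ip{\mu_E}{\varphi}.\label{grad}
\end{align}
The Hessian $\ip{\mu_E+\mu_\pi}{D(1-D)\varphi^2}$ is positive definite on $\F$. If $\pi_E$ is positive, the loss is also coercive. It then has a unique minimizer $\Psi(\pi)$, which is analytic in $(\pi,\pi_E)$ by the implicit function theorem.

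The \emph{policy step} maximizes the discounted sum of $\log D-\log(1-D)=f-\log(m\pi)$. This is entropy-regularized RL with mean reward $g+\gamma P_ah-h$. By \eqref{bellman}, its value function is $V_g-h$ and its optimal policy is $\pi_g$. Both depend only on $f\in\F$, and we write $\pi_f=\pi_g$.

\begin{definition}[Equilibrium]
An element $f\in\F$ is an equilibrium of AIRL if it minimizes $L_{\pi_f}$. Any $g$ with $f=f_{g,h}$ for some $h$ is then an equilibrium reward.
\end{definition}

Equilibria are the points that neither step changes. They do not depend on whether the policy step is solved on-policy or off-policy.

\subsection{Notation on Random Matrix Theory}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the operator norm. Let $J=n^{-1}\one\one^\top$ and $\eps=n^{-1/2}$. For $v\in\R^n$ we use the normalized quantities
\[
|v|_q=\Big(\frac1n\sum_s|v(s)|^q\Big)^{1/q},\qquad |v|_\infty=\max_s|v(s)|,\qquad \sd(v)=|v-Jv|_2 .
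\]
For an array $\lambda(s,a)$, set $\lambda^*(s)=\max_a|\lambda(s,a)|$ and $|\lambda|_q=|\lambda^*|_q$. Products, quotients and functions of vectors act entrywise. An event has \emph{high probability} if its complement has probability $O(n^{-k})$ for every $k$. In the random models, $c$ and $C$ are positive constants that depend only on $m$ and, in Section \ref{sec_informative}, on $\kappa$.

\section{Transferability Condition on Environment Dynamics\label{sec_condition}}
\begin{definition}[Disentangled rewards \citep{fu2018}]
A reward $g$ is disentangled with respect to $r$ if $\pi_g=\pi_r$ under all dynamics.
\end{definition}

This holds exactly when $g-r$ is constant. Indeed, let one action always lead to state $i$ and the others to state $j$. Then $V_r-r$ is constant, and the log-odds of the actions reveal $r(i)-r(j)$.

In the source environment, \eqref{bellman} shows that $\pi_g=\pi_r$ if and only if $(P_a-P_1)(V_g-V_r)=0$ for all $a$. Hence the expert determines $r$ up to a constant if and only if
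\begin{align}\label{rank}
\rank\begin{bmatrix}P_2-P_1\\ \vdots\\ P_m-P_1\end{bmatrix}=n-1 .
\end{align}
This is the condition of \citet{cao2021}, in the form given by \citet{rolland2022}. AIRL needs much more.

\begin{theorem}\label{thm_dichotomy}
Fix any $p$, $\gamma$ and positive $d_0$, and let $\pi_E=\pi_r$.
\begin{enumerate}
\item For every $r$, AIRL has an equilibrium.
\item If $p$ is deterministic, then for every $r$ each equilibrium satisfies $\pi_f=\pi_r$.
\item If $p$ is not deterministic, then for all $r$ outside a closed set of Lebesgue measure zero, no equilibrium reward is disentangled.
\end{enumerate}
Consequently, the following are equivalent: (a) for every $r$, all equilibrium rewards are disentangled; (b) this holds for a set of $r$ of positive measure; (c) $p$ is deterministic and satisfies \eqref{rank}.
\end{theorem}

The proof rests on two lemmas. The first exposes the penalty on transition noise.

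\begin{lemma}\label{lem_loss}
Let $f=f_{g,h}$, $\pi=\pi_f$ and $w=h-V_g$. Then
\begin{align}
\ell&=\gamma w(s')-w(s)+\gamma\big(V_g(s')-P_aV_g(s)\big),\label{logit}\\
L_\pi(f)&=\ip{\mu_E+\mu_\pi}{\log(2\cosh(\ell/2))}\ \ge\ 2\log2 .\label{cosh}
\end{align}
Moreover, every positive policy $\pi$ satisfies
\begin{align}\label{zero}
L_\pi(0)\le\log\big(1+\ip{\mu_E}{m\pi}\big)+\log2\le\log(2+2m).
\end{align}
\end{lemma}

\begin{proof}
Substituting \eqref{bellman} into $\ell=f-\lambda$ gives \eqref{logit}. The last term of \eqref{logit} has mean zero given $(s,a)$, so \eqref{flow} yields $\ip{\mu_E}{\ell}=\ip{\mu_\pi}{\ell}$. Now \eqref{cosh} follows from $\log(1+e^{\pm\ell})=\log(2\cosh(\ell/2))\pm\ell/2$. Finally, \eqref{zero} is Jensen's inequality together with $\ip{\mu_\pi}{1/(m\pi)}=1$.
\end{proof}

The second lemma linearizes the equilibrium equation. By \eqref{grad}, the equilibria for the expert $\pi_r$ are the zeros of the analytic map $\Phi(\cdot,r):\F\to\F^*$ given by
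\[
\Phi(f,r)[\varphi]=2\,{\rm d}L_{\pi_f}(f)[\varphi]=\ip{\mu_{\pi_r}+\mu_{\pi_f}}{\tanh(\ell/2)\varphi}-\ip{\mu_{\pi_r}-\mu_{\pi_f}}{\varphi}.
\]
Put $G=I-\gamma\bar P$ and $\Delta_a=P_a-\bar P$. Define symmetric matrices $\Rm,\Cm,\Nm$ by
\[
v^\top\Rm v=\ip{\bar\mu}{(Gv(s))^2},\quad v^\top\Cm v=\gamma^2\ip{\bar\mu}{(\Delta_av(s))^2},\quad v^\top\Nm v=\gamma^2\ip{\bar\mu}{(v(s')-P_av(s))^2}.
\]
Here $\Cm$ measures the variance of $v(s')$ due to the choice of action, and $\Nm$ measures the variance due to noise. Both are positive semidefinite, and $\Rm$ is positive definite. Note that $\Nm=0$ if and only if $p$ is deterministic.

\begin{lemma}\label{lem_linear}
Let $v=G^{-1}g$ and $v_E=G^{-1}r$. The derivative of $\Phi$ at $(0,0)$ vanishes in the direction $(f_{g,h},r)$ if and only if
\begin{align}\label{linear}
(\Cm+\Nm)h=\Cm v_E,\qquad (\Rm+\Cm)v=\Cm v_E+\Rm h .
\end{align}
The partial derivative $\partial_f\Phi(0,0)$ is invertible.
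\end{lemma}

\begin{proof}
Every element of $\F$ has the form $\varphi_{U,k}=GU(s)+\gamma(k(s')-\bar Pk(s))$ with $U,k\in\R^n$. In particular $f_{g,h}=\varphi_{v-h,h}$. Since $\varphi_{U,k}=\varphi_{0,U+k}-(\gamma U(s')-U(s))$, identity \eqref{flow} gives
\[
\ip{\mu_\pi}{\varphi_{U,k}}=(1-\gamma)d_0^\top U+\gamma\sum_sd_\pi(s)\sum_a\pi(a|s)\,\Delta_a(U+k)(s).
\]
The inner sum vanishes at $\pi=\bar\pi$, so the variation of $d_\pi$ has no first-order effect. By \eqref{bellman}, the first-order term of $\log(m\pi_g)$ is $\gamma\Delta_av$. Hence the first-order term of $\ip{\mu_{\pi_r}-\mu_{\pi_g}}{\varphi_{U,k}}$ is $(U+k)^\top\Cm(v_E-v)$.

At $(0,0)$ we have $\ell=0$. Under $\bar\mu$, the functions $\varphi_{0,k}$ and $\Delta_av$ have mean zero given $s$. So the first-order term of the remaining part of $\Phi$ is
\[
\ip{\bar\mu}{(\varphi_{v-h,h}-\gamma\Delta_av)\varphi_{U,k}}=U^\top\Rm(v-h)+k^\top(\Cm+\Nm)h-k^\top\Cm v .
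\]
Comparing the coefficients of $k$ and of $U$ gives \eqref{linear}.

Suppose that \eqref{linear} holds with $v_E=0$. Then $h^\top(\Cm+\Nm)h=0$, so $\varphi_{0,h}=0$ on $\T$ and $\Cm h=0$. The second equation becomes $(\Rm+\Cm)(v-h)=0$. Thus $v=h$ and $f_{g,h}=0$, which proves invertibility.
\end{proof}

\textbf{Proof of Theorem \ref{thm_dichotomy}:}
\begin{proof}
\emph{Statement 1.} We first show that the equilibria are bounded as $r$ ranges over a compact set. On such a set, $\mu_E$ is bounded below on $\T$ by a positive number. At an equilibrium with policy $\pi$, Lemma \ref{lem_loss} gives
\[
\ip{\mu_E}{|\ell|/2}\le L_\pi(f)\le L_\pi(0)\le\log(2+2m).
\]
So $\ell$ is bounded on $\T$, and $1-D$ is bounded away from zero. Apply ${\rm d}L_\pi(f)[\varphi]=0$ to $\varphi=f-\log m=\ell+\log\pi$:
\[
\ip{\mu_E}{(1-D)\log(1/\pi)}=\ip{\mu_E}{(1-D)\ell}-\ip{\mu_\pi}{D\ell}+\ip{\mu_\pi}{D\log(1/\pi)}\le2\max_\T|\ell|+\log m .
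\]
The integrand on the left is nonnegative. Hence $\log\pi$ is bounded, and so is $f=\ell+\log(m\pi)$.

For $r=0$ the expert is uniform, so $\ip{\mu_E}{m\pi}=1$. Any equilibrium then satisfies $2\log2\le L_\pi(f)\le L_\pi(0)\le2\log2$, and strict convexity gives $f=0$. Thus $0$ is the only zero of $\Phi(\cdot,0)$, and it is nondegenerate by Lemma \ref{lem_linear}. Identify $\F^*$ with $\F$, and take an open ball containing the zeros of $\Phi(\cdot,tr)$ for all $t\in[0,1]$. The Brouwer degree on this ball is $\pm1$ at $t=0$. It is constant along a homotopy with no zeros on the boundary, and a map of nonzero degree has a zero \citep[Chapter 1]{deimling1985}. So $\Phi(\cdot,r)$ has a zero.

\emph{Statement 2.} Let $f$ be an equilibrium and $\pi=\pi_f$. The last term of \eqref{logit} vanishes, so $\lambda=f-\ell$ belongs to $\F$. Hence $L_\pi(f)\le L_\pi(\lambda)=2\log2$, and \eqref{cosh} forces $\ell=0$. Testing \eqref{grad} with functions of $s$ now gives $d_\pi=d_E$. By \eqref{bellman} and \eqref{flow},
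\[
\sum_{s,a}d_E(s)\big(\pi_r(a|s)-\pi(a|s)\big)\log\frac{\pi_r(a|s)}{\pi(a|s)}=\ip{\mu_E-\mu_\pi}{\log\pi_r-\log\pi_g}=(d_E-d_\pi)^\top(r-g)=0 .
\]
Every term on the left is nonnegative, so $\pi=\pi_r$.

\emph{Statement 3.} Let $f(r)=\Psi(\pi_r)$, computed for the expert $\pi_r$. This function is analytic on $\R^n$, and $f(0)=0$. Let $\F_0=\{f_{0,h}:h\in\R^n\}$, a subspace that contains the constants. An equilibrium with $g-r$ constant has policy $\pi_r$, so it equals $f(r)$. Then $r$ is a zero of the analytic map
\[
\Theta:\R^n\to\F/\F_0,\qquad \Theta(r)=f(r)-f_{r,0}\pmod{\F_0}.
\]
The zero set of a real analytic map on $\R^n$ is closed, and it is either null or all of $\R^n$. Suppose that $\Theta\equiv0$. A linear right inverse of $h\mapsto f_{0,h}$ then gives $f(r)=f_{r,h(r)}$ with $h(r)$ analytic and $h(0)=0$. Thus $\pi_{f(r)}=\pi_r$ and $\Phi(f(r),r)=0$ for all $r$. Differentiating at $0$, we find for every $v_E$ a solution of \eqref{linear} with $v=v_E$. The second equation gives $h=v_E$, and the first then gives $\Nm v_E=0$. So $\Nm=0$ and $p$ is deterministic.

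\emph{The equivalence.} Statement 2 shows that (c) implies (a), and (a) implies (b). If (b) holds, statements 1 and 3 show that $p$ is deterministic. If \eqref{rank} failed, every $r$ would admit a $g$ with $\pi_g=\pi_r$ and $g-r$ nonconstant. The choice $h=V_g$ gives $\ell=0$ and $\mu_{\pi_g}=\mu_E$. So $g$ would be an equilibrium reward, contrary to (b).
\end{proof}

The same computation gives the size and direction of the error.

\begin{theorem}\label{thm_bias}
Fix any $p$, $\gamma$ and positive $d_0$. For $r$ near $0$ the equilibrium is unique, and every pair $(g,h)$ representing it satisfies
\[
(\Cm+\Nm)h=\Cm V_r+O(\|r\|^2),\qquad (\Rm+\Cm)V_g=\Cm V_r+\Rm h+O(\|r\|^2).
\]
\end{theorem}

\begin{proof}
Equilibria are locally bounded, and $0$ is the only one at $r=0$. So all of them tend to $0$ as $r\to0$. The implicit function theorem and Lemma \ref{lem_linear} give uniqueness. Since $V_g=G^{-1}g+O(\|g\|^2)$, they also give both equations when $(g,h)$ is chosen linearly in $f$. Any other pair differs by $(g_0,h_0)$ with $f_{g_0,h_0}=0$. Then $h_0(s')$ depends only on $s$ on $\T$, so $\Cm h_0=\Nm h_0=0$. As $V_g$ changes by $h_0$, both equations are preserved.
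\end{proof}

\begin{remark}
The shaping term is the true value function shrunk by the ratio of controlled variance to total variance. The learned value function is a matrix-weighted average of the two. If $p$ is stochastic and satisfies \eqref{rank}, Theorem \ref{thm_dichotomy} also shows that $\pi_f\neq\pi_r$ at every equilibrium, for almost every $r$. So AIRL does not reproduce the expert even in the source environment.
\end{remark}

Theorem \ref{thm_bias} is local. We next give a global description for large random environments. From now on $m$ is fixed, $n\to\infty$ and $d_0$ is uniform. The discount factor $\gamma\in[1/2,1)$ may tend to $1$ at any rate.

\subsection{Uninformative Prior on the Dynamics}
We give each action the flat Dirichlet prior used by \citet{zhang2024b}:
\[
p(s'|s,a)=\frac{x_{s,a,s'}}{\sum_jx_{s,a,j}},\qquad x_{s,a,s'}\ \text{independent exponentials of mean }1 .
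\]
The mean transition matrix is $P_0=J$. Condition \eqref{rank} holds almost surely, because the minors of $P_2-P_1$ are polynomials and one of order $n-1$ is nonzero at $P_1=J$, $P_2=I$. The expert $\pi_r$ therefore determines $r$ up to a constant. Define
\[
g^\sharp=\log\frac{d_E}{\bar d}+\frac1\gamma\log\frac{d_E^+}{\bar d^+}.
\]
This vector only compares how often the expert and the uniform policy visit each state.

\begin{theorem}\label{thm_collapse}
With high probability, the following hold for all $\gamma\in[1/2,1)$ and all expert policies $\pi_E$ simultaneously, deterministic policies included.
\begin{enumerate}
\item AIRL has exactly one equilibrium, and its reward $g$ is unique up to a constant. The iteration $f\mapsto\Psi(\pi_f)$ converges to this equilibrium from every starting point.
\item We have
\[
\sd(g)\le Cn^{-1/2}|\pi_E-\bar\pi|_2,\qquad |\pi_g-\bar\pi|_2\le Cn^{-1}|\pi_E-\bar\pi|_2 .
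\]
If $\pi_E=\pi_r$, then $\sd(g)\le C\min\{n^{-1}\sd(r),\,n^{-1/2}\}$.
\item We have $\sd(g-g^\sharp)\le Cn^{-1/2}\sd(g^\sharp)$.
\end{enumerate}
\end{theorem}

In particular, AIRL abandons the true reward even when it is initialized there. The main difficulty is to exclude equilibria with large or sharply peaked rewards, for which the logistic loss has almost no curvature. We use four lemmas, proved in Appendix \ref{app}. The first collects all the random matrix input. Write $p_{\min}(s,s')=\min_ap(s'|s,a)$.

\begin{lemma}\label{lem_regular}
There is a constant $K\ge1$ such that, with high probability, the following hold for all actions $a$, all policies $\pi$ and all $\gamma\in[1/2,1)$.
\begin{itemize}
\item[(R1)] $\|P_a-P_0\|\le K\eps$, and each row and column of $P_a$ has Euclidean norm at most $K\eps$.
\item[(R2)] All entries of $nd_\pi$ and $nd_\pi^+$ lie in $[1/K,K]$.
\item[(R3)] $\sd(v)\le K\sd((I-\gamma P_\pi)v)$ for all $v$.
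\item[(R4)] For $q\in\{1,2\}$ and all $\alpha,\beta$ with $J\beta=0$,
\[
|\alpha|_q+|\beta|_q\le K\Big(\frac1n\sum_{s,s'}p_{\min}(s,s')\,|\alpha(s)+\beta(s')|^q\Big)^{1/q}.
\]
\end{itemize}
\end{lemma}

The next three lemmas are deterministic and assume only (R1)--(R4). By (R4), each $f\in\F$ has a unique form $\alpha(s)+\beta(s')$ with $J\beta=0$. We set $|f|_q=|\alpha|_q+|\beta|_q$. Then $f$ determines $g$ up to a constant, and $\sd(g)\le2|f|_2$.

\begin{lemma}[Policy step]\label{lem_policy}
For all rewards $g$ and $g'$,
\[
|\log\pi_g-\log\pi_{g'}|_2\le C\eps\sd(g-g'),\qquad |\log\pi_g-\log\pi_{g'}|_\infty\le C\sd(g-g').
\]
\end{lemma}

\begin{lemma}[Discriminator step]\label{lem_disc}
Let $\pi_E$ be arbitrary. Let $\pi,\pi'$ be positive, with $\lambda=\log(m\pi)$ and $\lambda'=\log(m\pi')$.
\begin{itemize}
\item[(i)] The minimizer $\Psi(\pi)$ exists, and $|\Psi(\pi)|_q\le C(1+|\lambda|_q)$ for $q\in\{2,\infty\}$.
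\item[(ii)] If $|\lambda|_\infty,|\lambda'|_\infty\le M$, then $|\Psi(\pi)-\Psi(\pi')|_2\le C_M|\lambda-\lambda'|_2$.
\end{itemize}
\end{lemma}

\begin{lemma}[Discriminator against the uniform policy]\label{lem_first}
Let $u=n(d_E^+-\bar d^+)$.
\begin{itemize}
\item[(i)] $|u|_2\le C\eps|\pi_E-\bar\pi|_2$ and $|\Psi(\bar\pi)|_2\le C|u|_2$.
\item[(ii)] Let $f^\sharp=\log(d_E/\bar d)(s)+\log(d_E^+/\bar d^+)(s')$. If $P_0=J$, then $|\Psi(\bar\pi)-f^\sharp|_2\le C\eps|u|_2$ and $|u|_2\le C\sd(g^\sharp)$.
\end{itemize}
\end{lemma}

\textbf{Proof of Theorem \ref{thm_collapse}:}
\begin{proof}
Equilibria are the fixed points of $\Gamma(f)=\Psi(\pi_f)$. The policy of $f=0$ is $\bar\pi$, so Lemmas \ref{lem_policy} and \ref{lem_disc}(i) give a constant $C_1$ with
\[
|\Gamma(f)|_2\le C_1(1+\eps|f|_2)\qquad\text{for all }f\in\F .
\]
Take $n$ so large that $C_1\eps\le1/4$. Then $\Gamma$ maps the ball $\{|f|_2\le2C_1\}$ into itself, and every orbit enters this ball. On the ball, Lemma \ref{lem_policy} bounds $|\log(m\pi_f)|_\infty$ by a constant. By Lemmas \ref{lem_policy} and \ref{lem_disc}(ii), $\Gamma$ is therefore $C\eps$-Lipschitz there. The contraction principle proves statement 1.

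The fixed point $f^\star$ satisfies $|f^\star-\Gamma(0)|_2\le C\eps|f^\star|_2$. Since $\Gamma(0)=\Psi(\bar\pi)$, Lemma \ref{lem_first}(i) gives
\begin{align}\label{fixed}
|f^\star|_2\le C|u|_2\le C\eps|\pi_E-\bar\pi|_2,\qquad |f^\star-\Psi(\bar\pi)|_2\le C\eps|u|_2 .
\end{align}
Any two policies satisfy $|\pi-\pi'|\le|\log\pi-\log\pi'|$ entrywise. So Lemma \ref{lem_policy} gives $|\pi_g-\bar\pi|_2\le C\eps\sd(g)$ and $|\pi_r-\bar\pi|_2\le\min\{C\eps\sd(r),1\}$. With \eqref{fixed} this proves statement 2. The reward part of $f^\sharp$ is $g^\sharp$, so statement 3 follows from \eqref{fixed} and Lemma \ref{lem_first}(ii).
\end{proof}

\begin{remark}
The nonzero singular values of $P_a-I$ are close to $1$ because $P_a-J$ is small. \citet{zhang2024b} read this as evidence of robust transfer. In Lemma \ref{lem_policy}, the same smallness produces the contraction that erases the reward.
\end{remark}

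\subsection{Informative Prior on the Dynamics\label{sec_informative}}
Let the zeros of a matrix $\Omega\in\{0,1\}^{n\times n}$ mark the transitions blocked by obstacles, and set
\[
p(s'|s,a)=\frac{\Omega_{ss'}x_{s,a,s'}}{\sum_j\Omega_{sj}x_{s,a,j}},\qquad P_0(s,s')=\frac{\Omega_{ss'}}{\sum_j\Omega_{sj}} .
\]
We call $\Omega$ \emph{$\kappa$-connected} if every row has at least $\kappa n$ ones, $P_0$ has a stationary distribution $\nu\ge\kappa/n$, and ${\rm Var}_\nu(P_0v)\le(1-\kappa)^2{\rm Var}_\nu(v)$ for all $v$.

Obstacles may affect every state, and the rank of $\Omega$ is unrestricted. For example, any pattern that blocks at most a tenth of each row and column is $\frac12$-connected. Indeed, in that case $8/9\le n\nu\le10/9$, and any two rows of $P_0$ are within total variation distance $1/5$, which bounds the ratio of the variances by $1/5$.

\begin{theorem}\label{thm_mask}
Fix $\kappa\in(0,1]$. Statements 1 and 2 of Theorem \ref{thm_collapse} hold for every sequence of $\kappa$-connected obstacle patterns.
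\end{theorem}

\begin{proof}
Appendix \ref{app} proves Lemma \ref{lem_regular} for $\kappa$-connected patterns. The proof of statements 1 and 2 uses only (R1)--(R4).
\end{proof}

\begin{remark}
Letting $\gamma\to1$ in (R3) shows that $\rank(P_\pi-I)=n-1$, with all nonzero singular values at least $1/K$. So the criterion of \citet{zhang2024b} holds robustly in all these environments, and AIRL collapses in all of them.
\end{remark}

\section{Reward Transferability Analysis\label{sec_transfer}}
A reward that is too small could still be useful, since an unregularized optimal policy ignores the scale. We return to the uninformative prior and show that the direction of $g$ is also wrong (Section \ref{sec_rescale}). We then compute the cost in a target environment (Section \ref{sec_target}).

\subsection{Can the Learned Reward Be Rescaled?\label{sec_rescale}}
Let $r=r_n$ be a nonrandom sequence of nonconstant rewards, and let $\pi_E=\pi_r$. Define the direction and the strength of $r$ by
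\[
e=\frac{r-Jr}{\|r-Jr\|},\qquad \tau_n=\frac{\gamma\|r-Jr\|}{n}=\frac{\gamma\sd(r)}{\sqrt n}.
\]
Bounded rewards have $\tau_n\to0$, while large $\tau_n$ describes a nearly deterministic expert. We call $r$ \emph{delocalized} if $|e|_\infty\to0$. The correlation ${\rm corr}(g,r)$ is the inner product of the directions of $g$ and $r$. For $z\in\R^m$ and $0<\tau<\infty$ put
\[
\psi_\tau(z)_a=\frac1{\min\{\tau,1\}}\Big(\frac{e^{\tau z_a}}{\sum_be^{\tau z_b}}-\frac1m\Big).
\]
The limiting cases are $\psi_0(z)_a=(z_a-\frac1m\sum_bz_b)/m$ and $\psi_\infty(z)_a=\mathbb I_{\{a=\arg\max_bz_b\}}-1/m$. For a standard Gaussian vector $Z\in\R^m$ define
\[
\fa=\E\ip{\psi_\tau(Z)}{Z}>0,\qquad \fb=\E\|\psi_\tau(Z)\|^2,\qquad \varrho_m(\tau)=\frac{\fa}{\sqrt{\fa^2+\fb}} .
\]

\begin{theorem}\label{thm_corr}
Suppose that $\tau_n\to\tau\in[0,\infty]$. If $\tau>0$, suppose also that $r$ is delocalized. Then the equilibrium reward satisfies ${\rm corr}(g,r)\to\varrho_m(\tau)$ in probability. Moreover,
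\[
\varrho_m(\tau)\le\varrho_m(0)=\sqrt{1-1/m}.
\]
\end{theorem}

We need two more lemmas, also proved in Appendix \ref{app}. Let $\Xi_a$ be the matrix with entries $x_{s,a,s'}-1$.

\begin{lemma}\label{lem_expand}
There is a sequence $\delta_n\to0$ such that the following hold with high probability.
\begin{itemize}
\item[(i)] $\|\Xi_a\|\le C\sqrt n$, and $|n\bar d-\one|_\infty$ and $|n\bar d^+-\one|_\infty$ are at most $\delta_n$. For every policy $\pi$,
\[
\Big\|n(d_\pi^+-\bar d^+)-\frac1n(I-J)\sum_a\Xi_a^\top(\pi_a-\bar\pi_a)\Big\|\le\delta_n|\pi-\bar\pi|_2 .
\]
\item[(ii)] Let $r$ be any nonconstant reward, with direction $e$. Let $V$ be its soft or its unregularized optimal value function. Then $n(P_a-J)V=\|r-Jr\|(\Xi_ae+\zeta_a)$, where $|\zeta|_2\le\delta_n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem_hebb}
Under the assumptions of Theorem \ref{thm_corr},
\[
g-Jg=(\gamma+\gamma^{-1})\min\{\tau_n,1\}\,(\fa e+\eta),
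\]
where $\|\eta\|^2\to\fb$, $\ip{\eta}{e}\to0$ and $|\eta|_\infty\to0$ in probability.
\end{lemma}

\textbf{Proof of Theorem \ref{thm_corr}:}
\begin{proof}
The limit follows from Lemma \ref{lem_hebb}. The coordinates of $\psi_\tau$ sum to zero, so $Z$ may be replaced by its projection on $\one^\perp$ in the second factor of $\fa$. The Cauchy--Schwarz inequality gives $\fa^2\le(m-1)\fb$, which is the stated bound. At $\tau=0$ we have $\fa=(m-1)/m$ and $\fb=(m-1)/m^2$, so equality holds.
\end{proof}

The vector $\eta$ is an imprint of the source dynamics on the learned reward. It has the same order as the signal, and more demonstrations cannot remove it.

\subsection{Return in the Target Environment\label{sec_target}}
Draw a target environment independently from the same prior. In this environment define
\[
{\rm score}(\pi)=\frac{(d_\pi-\bar d)^\top r}{\max_{\pi'}(d_{\pi'}-\bar d)^\top r}.
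\]
The random policy has score $0$, and an oracle that knows $r$ has score $1$.

\begin{theorem}\label{thm_transfer}
Let $r$ be delocalized and let $\tau_n\to\tau\in[0,\infty]$. Let $g$ be the equilibrium reward learned in the source environment, and let $\hat\pi$ maximize $d_\pi^\top g$ in the target environment. Then ${\rm score}(\hat\pi)\to\varrho_m(\tau)$ in probability.
\end{theorem}

\begin{proof}
Let $\tilde e$ be the direction of $g$. By Lemma \ref{lem_hebb}, $|\tilde e|_\infty\to0$ and $\ip{e}{\tilde e}\to\varrho:=\varrho_m(\tau)$ in probability. Condition on the source environment, and let $\Xi_a$ now refer to the target. Put $z(s)=(\Xi_ae(s))_a$ and $\tilde z(s)=(\Xi_a\tilde e(s))_a$. These pairs are independent and identically distributed over $s$, with bounded moments. By Lindeberg's theorem they converge in law to $(Z,\tilde Z)$, whose $m$ coordinate pairs are independent standard Gaussian pairs of correlation $\varrho$.

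Since $d_\pi-\bar d=\gamma(d_\pi^+-\bar d^+)$, Lemma \ref{lem_expand}(i) gives, uniformly in $\pi$,
\begin{align}\label{return}
\tau_n^{-1}(d_\pi-\bar d)^\top r=\frac1n\sum_s\ip{\pi(\cdot|s)-\bar\pi(\cdot|s)}{z(s)}+O(\delta_n).
\end{align}
By the law of large numbers, the maximum of \eqref{return} over $\pi$ tends to $\E\max_aZ_a>0$. By Lemma \ref{lem_expand}(ii), $\hat\pi(\cdot|s)$ is supported on the maximizers of $\tilde z(s)+\zeta(s)$, where $|\zeta|_2\le\delta_n$. The limit $\tilde Z$ has no ties. So $\hat\pi$ chooses $\arg\max\tilde z(s)$ in all but a vanishing fraction of the states. The remaining states contribute $o(1)$ to \eqref{return} by the Cauchy--Schwarz inequality. Hence \eqref{return} at $\hat\pi$ tends to $\E Z_{\arg\max\tilde Z}=\varrho\,\E\max_a\tilde Z_a$.
\end{proof}

\section{Examples\label{sec_examples}}
The values below are computed from the theorems. No simulation is involved.

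\subsection{A Slippery Environment}
Let $m=n$ and let $d_0$ be uniform. With probability $\theta$, action $a$ leads to state $a$. Otherwise the next state is uniform. On vectors of mean zero, $n\Rm=I$, $n\Cm=\gamma^2\theta^2I$ and $n(\Cm+\Nm)=\gamma^2I$. Also $V_r-r$ is constant for every $r$. Theorem \ref{thm_bias} gives
\[
g=\frac{(1+\gamma^2)\theta^2}{1+\gamma^2\theta^2}\,r+{\rm const}+O(\|r\|^2).
\]
The reward is identifiable for every $\theta>0$, but the factor equals $1$ only at $\theta=1$.

\subsection{Limiting Transfer Scores}
For $\tau=\infty$ we have $\fa=\E\max_aZ_a$ and $\fb=1-1/m$. In particular $\varrho_2(\infty)=\sqrt{2/(2+\pi)}$. The limits in Theorems \ref{thm_corr} and \ref{thm_transfer} take the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $m=2$ & $m=3$ & $m=4$\\
\midrule
Bounded reward ($\tau=0$) & $0.707$ & $0.816$ & $0.866$\\
Nearly deterministic expert ($\tau=\infty$) & $0.624$ & $0.720$ & $0.765$\\
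\bottomrule
\end{tabular}
\end{center}

\section{Conclusion\label{sec_conc}}
The assumption of deterministic dynamics in the original theory of AIRL cannot be weakened at all. Under the Dirichlet prior, the learned reward collapses to a comparison of visitation frequencies and transfers with a score strictly below one. Neither more data nor a more accurate RL algorithm changes this. The results do not conflict with the successful experiments of \citet{fu2018} and \citet{zhang2024b}, since the standard maze and ant simulators are deterministic. They do support modifications that remove the realized next state from the discriminator, such as that of \citet{zhan2024}.

Our theorems concern tabular, unregularized discriminators trained on discounted transition distributions. They do not cover function classes that encode prior knowledge of the reward. Two further questions remain. First, we do not know whether the equilibrium is unique for every reward in every stochastic environment. Second, for sparse priors with a bounded number of successors, $\Cm$ and $\Nm$ have the same order, and the limiting correlation is unknown.

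\appendix
\section{Proofs\label{app}}
We use the following identity several times. Let $Q$ be a stochastic matrix and $d_Q=(1-\gamma)(I-\gamma Q^\top)^{-1}d_0$. Then
\begin{align}\label{resolvent}
(I-\gamma P_\pi^\top)(d_\pi-d_Q)=\gamma(P_\pi-Q)^\top d_Q .
\end{align}
Under (R3), the inverse of $I-\gamma P_\pi$ on $\R^n$ modulo constants has norm at most $K$. The dual of that space consists of the vectors of mean zero. Hence
\begin{align}\label{occupancy}
|d_\pi-d_Q|_2\le K\,|(P_\pi-Q)^\top d_Q|_2 .
\end{align}

\textbf{Proof of Lemma \ref{lem_regular}:}
\begin{proof}
We treat a $\kappa$-connected pattern. The uninformative prior is the case $\kappa=1$. The entries of $P_0$, and hence those of $\nu$, are at most $1/(\kappa n)$. Define
\[
X_a(s,s')=P_0(s,s')\,x_{s,a,s'},\qquad X_{\min}(s,s')=P_0(s,s')\,m\min_ax_{s,a,s'} .
\]
These $m+1$ matrices have the same law. Let $X$ be any of them.

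For a matrix with independent centered entries $y_{ij}$, \citet{latala2005} bounds the expected operator norm by a universal multiple of
\[
\max_i\Big(\sum_j\E y_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E y_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E y_{ij}^4\Big)^{1/4}.
\]
Thus $\E\|X-P_0\|\le C\eps$. A function of independent standard exponentials that is $1$-Lipschitz for the Euclidean norm exceeds its mean by $t$ with probability at most $Ce^{-ct}$ \citep{bobkov1997}. Our norm is $1/(\kappa n)$-Lipschitz, so $\|X-P_0\|\le C\eps$ with high probability. Bernstein's inequality and a union bound also give, with high probability,
\begin{align}\label{sums}
|X\one-\one|_\infty\le n^{-1/4},\qquad |nX^\top\nu-n\nu|_\infty\le n^{-1/4}.
\end{align}
The rest of the proof is deterministic, for large $n$. By \eqref{sums}, $p_{\min}\ge X_{\min}/(2m)$.

\emph{(R1).} Let $\sigma_a=X_a\one$. Then
\[
P_a-P_0=\diag(1/\sigma_a)(X_a-P_0)+\diag(1/\sigma_a-\one)P_0 .
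\]
Since $\|\sigma_a-\one\|=\|(X_a-P_0)\one\|\le C$, the second term has Frobenius norm at most $C\eps$. Hence $\|P_a-P_0\|\le C\eps$. The rows and columns of $P_0$ have norm at most $\eps/\kappa$, which gives the remaining claim.

\emph{(R3).} By (R1), $\|P_\pi-P_0\|\le C\eps$, and both matrices fix the constants. Let $\sd_\nu$ be the standard deviation under $\nu$, which is comparable to $\sd$. Then $\sd_\nu(P_\pi v)\le(1-\kappa/2)\sd_\nu(v)$. So $\sd_\nu((I-\gamma P_\pi)v)\ge(\kappa/2)\sd_\nu(v)$.

\emph{(R2).} We have $\kappa\nu\le d_0\le\nu/\kappa$, and by stationarity the same bounds hold for $d_{P_0}$. By \eqref{occupancy}, $|nd_\pi-nd_{P_0}|_2\le C\eps$. The column bound in (R1) gives $\sum_s|z(s)|p(s'|s,a)\le C|z|_2$ for every $z$. Therefore $nd_\pi^+\le C|nd_\pi|_2\le C$, and by \eqref{sums},
\[
nd_\pi^+(s')\ge\sum_snd_\pi(s)p_{\min}(s,s')\ge\frac{\kappa}{2m}\,n(X_{\min}^\top\nu)(s')-C\eps\ge c .
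\]
The bounds for $d_\pi=(1-\gamma)d_0+\gamma d_\pi^+$ follow.

\emph{(R4).} Put $b=\nu^\top\beta$, $\tilde\alpha=\alpha+b$ and $\tilde\beta=\beta-b$. Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Expand the square, use \eqref{sums} for the diagonal terms, and use $\|X_{\min}\tilde\beta\|_\nu\le(1-\kappa+C\eps)\|\tilde\beta\|_\nu$ for the cross term. This gives
\[
\sum_{s,s'}\nu(s)X_{\min}(s,s')\big(\tilde\alpha(s)+\tilde\beta(s')\big)^2\ge\frac\kappa2\big(\|\tilde\alpha\|_\nu^2+\|\tilde\beta\|_\nu^2\big).
\]
Since $J\beta=0$, we have $|\tilde\beta|_2^2=|\beta|_2^2+b^2$. The case $q=2$ follows.

For $q=1$, let $\chi$ be a function on the disjoint union of two copies of $\mathcal S$. Let $s$ range over the first copy and $s'$ over the second. The case $q=2$ implies
\[
\frac1n\sum_{s,s'}p_{\min}(s,s')\big(\chi(s)-\chi(s')\big)^2\ge\frac c{n^2}\sum_{i,j}\big(\chi(i)-\chi(j)\big)^2,
\]
where $i,j$ range over both copies. Apply this to the indicators of the sets $\{\chi>t\}$ and integrate over $t$. We obtain the same inequality with absolute values in place of squares. Now take $\chi=\alpha$ on the first copy and $\chi=-\beta$ on the second. The average of $|\chi(i)-\chi(j)|$ over $j$ in the second copy is at least $|\chi(i)|$, because $J\beta=0$. This proves the case $q=1$.
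\end{proof}

\textbf{Proof of Lemma \ref{lem_policy}:}
\begin{proof}
The Jacobian of $g\mapsto V_g$ is $(I-\gamma P_{\pi_g})^{-1}$. Integrating along a segment and using (R3) gives $\sd(V_g-V_{g'})\le K\sd(g-g')$. The policy $\pi_g(\cdot|s)$ is the softmax of the numbers $\gamma(P_a-P_0)V_g(s)$, and the logarithm of the softmax is $2$-Lipschitz for the maximum norm. The matrix $P_a-P_0$ annihilates constants. So (R1) gives $|(P_a-P_0)v|_2\le K\eps\sd(v)$ and $|(P_a-P_0)v|_\infty\le K\sd(v)$. Take $v=V_g-V_{g'}$.
\end{proof}

\textbf{Proof of Lemma \ref{lem_disc}:}
\begin{proof}
(i) By (R2), the $(s,s')$-marginals of $\mu_E$ and $\mu_\pi$ are both at least $p_{\min}/(Kn)$. Also $\log(1+e^{\pm\ell})\ge\max\{\pm f,0\}-\lambda^*(s)$. By (R4),
\[
L_\pi(f)\ge K^{-2}|f|_1-2K|\lambda|_1 .
\]
So the loss is coercive and has a unique minimizer $f=\alpha+\beta$. Comparison with \eqref{zero} gives
\[
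|f|_1+|\lambda|_1\le M_1:=C(1+|\lambda|_1).
\]

We now turn this into a pointwise bound. Fix a state $j$ and test \eqref{grad} with $\varphi=\mathbb I_{\{s'=j\}}$. Let $\omega$ be the probability measure proportional to $(\mu_E+\mu_\pi)(\cdot,\cdot,j)$. Then
\begin{align}\label{average}
\ip{\omega}{D}=\frac{d_E^+(j)}{d_E^+(j)+d_\pi^+(j)}\in[\delta,1-\delta],\qquad\delta=\frac1{1+K^2}.
\end{align}
The $s$-marginal of $\omega$ is at most $K^2\sum_ap(j|s,a)$. By (R1) and the Cauchy--Schwarz inequality, any set of at most $\theta n$ states has $\omega$-mass at most $mK^3\sqrt\theta$. Fix $\theta$ so that this equals $\delta/2$. By Markov's inequality, $|\alpha(s)|+\lambda^*(s)\le M_1/\theta$ for all but $\theta n$ states. Hence $|\ell-\beta(j)|\le M_1/\theta$ on a set of $\omega$-mass at least $1-\delta/2$.

Choose a constant $T$ with $(1-\delta/2)/(1+e^{-T})>1-\delta$. If $|\beta(j)|>M_1/\theta+T$, then $\ip{\omega}{D}$ or $\ip{\omega}{1-D}$ exceeds $1-\delta$, contrary to \eqref{average}. So $|\beta|_\infty\le C(1+|\lambda|_1)$.

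Testing with $\varphi=\mathbb I_{\{s=i\}}$ shows in the same way that an average of $D(i,\cdot,\cdot)$ lies in $[\delta,1-\delta]$. Hence $|\alpha(i)|\le\lambda^*(i)+|\beta|_\infty+\log(1/\delta)$. These two bounds prove (i).

(ii) We first record a stability estimate. If $|\lambda|_\infty\le M$ and $|f|_\infty\le M$, then
\begin{align}\label{stable}
|f-\Psi(\pi)|_2\le C_M\sup_{|\varphi|_2\le1}\big|{\rm d}L_\pi(f)[\varphi]\big| .
\end{align}
Indeed, by (i) the logit is bounded on the segment from $\Psi(\pi)$ to $f$. On this segment the Hessian is at least $c_M\ip{\mu_\pi}{\varphi^2}$, and $\ip{\mu_\pi}{\varphi^2}\ge K^{-3}|\varphi|_2^2$ by (R2) and (R4). Integrating along the segment gives \eqref{stable}.

Apply \eqref{stable} to $f=\Psi(\pi')$, which is bounded by (i). Let $D$ and $D'$ be the discriminators formed from $f$ with $\pi$ and $\pi'$. Since ${\rm d}L_{\pi'}(f)=0$,
\[
{\rm d}L_\pi(f)[\varphi]=\ip{\mu_E+\mu_\pi}{(D-D')\varphi}+\ip{\mu_\pi-\mu_{\pi'}}{D'\varphi}.
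\]
Both $|D-D'|$ and $|\pi-\pi'|$ are at most $(\lambda-\lambda')^*(s)$. Put $z(s)=(\lambda-\lambda')^*(s)+n|d_\pi(s)-d_{\pi'}(s)|$. As (R1) implies $\|P_a\|\le K$,
\[
\big|{\rm d}L_\pi(f)[\varphi]\big|\le\frac Cn\sum_{s,a,s'}z(s)\,p(s'|s,a)\,|\varphi(s,s')|\le C|z|_2|\varphi|_2 .
\]
Finally, \eqref{occupancy} with $Q=P_{\pi'}$ and (R2) give $|z|_2\le C|\lambda-\lambda'|_2$.
\end{proof}

\textbf{Proof of Lemma \ref{lem_first}:}
\begin{proof}
Write $y_E,\bar y,y_E^+,\bar y^+$ for $n$ times $d_E,\bar d,d_E^+,\bar d^+$. Then $y_E^+-\bar y^+=u$, $y_E-\bar y=\gamma u$ and $Ju=0$.

(i) We have $P_E-\bar P=\sum_a\diag(\pi_{E,a}-\bar\pi_a)(P_a-P_0)$. So \eqref{occupancy} with $Q=\bar P$, together with (R1) and (R2), gives the bound on $u$. For $\varphi=\alpha+\beta$,
\[
{\rm d}L_{\bar\pi}(0)[\varphi]=-\tfrac12\ip{\mu_E-\bar\mu}{\varphi}=-\frac1{2n}u^\top(\gamma\alpha+\beta).
\]
Now \eqref{stable} gives $|\Psi(\bar\pi)|_2\le C|u|_2$.

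(ii) Let $\alpha^\sharp=\log(y_E/\bar y)$ and $\beta^\sharp=\log(y_E^+/\bar y^+)$. By (R2) both are bounded, and each equals $u$ times a function with values in $[c,C]$. Thus $n^{-1}u^\top g^\sharp\ge c|u|_2^2$. Since $Ju=0$, this gives $|u|_2\le C\sd(g^\sharp)$.

For the policy $\bar\pi$ and $f=f^\sharp$, the discriminator does not depend on $a$ and satisfies $D=(1-D)e^{f^\sharp}$. Therefore
\begin{align}\label{residual}
-{\rm d}L_{\bar\pi}(f^\sharp)[\varphi]=\frac1n\sum_{s,s'}W(s,s')\big(1-D(s,s')\big)\varphi(s,s'),\qquad W=\diag(y_E)\big(P_E-\bar P-\bar P\diag(u/\bar y^+)\big).
\end{align}
We claim that
\begin{align}\label{W}
\|W\|\le C\eps,\qquad |W\one|_2+|W^\top\one|_2\le C\eps|u|_2 .
\end{align}
The first bound follows from (R1), (R2) and $\|J\diag(u/\bar y^+)\|=|u/\bar y^+|_2\le C\eps$. For the second, direct computation gives
\[
W\one=-y_E\,\bar P(u/\bar y^+),\qquad W^\top\one=-\gamma\,(y_E^+/\bar y^+)\,\bar P^\top u .
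\]
Replacing $\bar P$ by $J$ costs $C\eps|u|_2$ in each expression. Next, $Ju=0$, and the mean of $u/\bar y^+$ equals that of $u(\one-\bar y^+)/\bar y^+$. This mean is at most $C\eps|u|_2$ in absolute value, because $\bar y^+-\one=(\bar P-J)^\top\bar y$. This proves \eqref{W}.

Take $\varphi=\beta(s')$ in \eqref{residual}. There is a fixed smooth function $H$ on $\R^2$ with
\[
1-D(s,s')=\frac1{1+e^{\beta^\sharp(s')}}+\alpha^\sharp(s)\,H\big(\alpha^\sharp(s),\beta^\sharp(s')\big).
\]
The first term contributes at most $|W^\top\one|_2|\beta|_2$. The arguments of $H$ lie in a fixed square. On that square $H$ agrees with a smooth periodic function, so it has an absolutely summable Fourier series. Each term of the series is a function of $s$ times a function of $s'$, both of modulus one. The second term therefore contributes at most $C\|W\|\,|\alpha^\sharp|_2|\beta|_2$. By \eqref{W}, the total is at most $C\eps|u|_2|\beta|_2$.

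The case $\varphi=\alpha(s)$ is the same with $s$ and $s'$ exchanged. Now \eqref{stable} gives $|f^\sharp-\Psi(\bar\pi)|_2\le C\eps|u|_2$.
\end{proof}

\textbf{Proof of Lemma \ref{lem_expand}:}
\begin{proof}
We work on the event in the proof of Lemma \ref{lem_regular}, with $P_0=J$ and $\nu$ uniform. There $\Xi_a=n(X_a-J)$ has norm at most $C\sqrt n$, and
\begin{align}\label{B}
B_a:=P_a-J=n^{-1}\diag(1/\sigma_a)\,\Xi_a(I-J),\qquad |\sigma_a-\one|_\infty\le n^{-1/4}.
\end{align}

(i) By \eqref{sums}, the column sums of $\bar P$ are $1+O(n^{-1/4})$. By \eqref{occupancy} with $Q=J$, we have $|\bar y-\one|_2\le C\eps$. The column bound in (R1) then gives $|\bar P^\top(\bar y-\one)|_\infty\le C\eps$. So all entries of $\bar y^+=\bar P^\top\bar y$, and hence of $\bar y$, are $1+O(n^{-1/4})$.

Let $u=n(d_\pi^+-\bar d^+)$. By \eqref{resolvent} with $Q=\bar P$ and $Ju=0$,
\[
u=\gamma(P_\pi-J)^\top u+\sum_aB_a^\top\big(\bar y\,(\pi_a-\bar\pi_a)\big).
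\]
By Lemma \ref{lem_first}(i), the first term has Euclidean norm at most $C\eps|\pi-\bar\pi|_2$. Insert \eqref{B} in the second term. Replacing $\bar y/\sigma_a$ by $\one$ changes it by at most $Cn^{-1/4}|\pi-\bar\pi|_2$.

(ii) In both Bellman equations, $V-r-\gamma JV$ is bounded entrywise by $\max_a|B_aV|$. Hence $\sd(V-r)\le C\eps\sd(V)$, and so $\sd(V-r)\le C\eps\sd(r)$ for large $n$. It follows that $|nB_a(V-r)|_2\le C\sd(r)=C\eps\|r-Jr\|$. Finally, $nB_ar=\|r-Jr\|\,(\Xi_ae)/\sigma_a$ by \eqref{B}, and $|\Xi_ae|_2\le C$. Both parts thus hold with $\delta_n=Cn^{-1/4}$.
\end{proof}

\textbf{Proof of Lemma \ref{lem_hebb}:}
\begin{proof}
Let $t_n=\min\{\tau_n,1\}$. Let $\xi_{s,a}$ be row $s$ of $\Xi_a$, and put $z(s)=(\ip{\xi_{s,a}}{e})_a$. We drop $s$ when only the law matters. Every moment of $\ip{\xi_a}{e'}$ is bounded uniformly over unit vectors $e'$, and $\|\psi_\tau(z)\|\le C(1+\|z\|)$ uniformly in $\tau$. If $\tau>0$, Lindeberg's theorem gives $z\to Z$ in law. We write $o_P(1)$ for a quantity whose Euclidean norm tends to zero in probability.

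\emph{Step 1: reduction to independent vectors.} By Lemma \ref{lem_expand}(ii), $\pi_r-\bar\pi=t_n\psi_{\tau_n}(z+\zeta)$. We claim that $|\psi_{\tau_n}(z+\zeta)-\psi_{\tau_n}(z)|_2\to0$ in probability. If $\tau<\infty$, this holds because the functions $\psi_{\tau_n}$ are uniformly Lipschitz. If $\tau=\infty$, fix $\theta>0$. For all but a fraction $O(\theta)+o_P(1)$ of the states, the two largest coordinates of $z(s)$ differ by at least $\theta$ and $\zeta^*(s)\le\theta/4$. In those states both vectors approach $\psi_\infty(z(s))$ uniformly, and in the other states they are bounded. Letting $\theta\to0$ proves the claim.

Lemma \ref{lem_policy} gives $|\pi_r-\bar\pi|_2\le Ct_n$. So by Lemma \ref{lem_expand}(i), the vector $u=n(d_E^+-\bar d^+)$ satisfies
\begin{align}\label{sumY}
\frac u{t_n}=(I-J)\frac1n\sum_sY_s+o_P(1),\qquad Y_s=\sum_a\psi_{\tau_n}(z(s))_a\,\xi_{s,a}.
\end{align}
The vectors $Y_s$ are independent and identically distributed.

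\emph{Step 2: the mean.} Let $e'$ be any nonrandom sequence of unit vectors, and put $z'=(\ip{\xi_a}{e'})_a$. We show that
\begin{align}\label{mean}
\ip{\E Y}{e'}=\E\ip{\psi_{\tau_n}(z)}{z'}=\fa\ip{e}{e'}+o(1),\qquad \E\|\psi_{\tau_n}(z)\|^2\to\fb .
\end{align}
If $\tau=0$, then $\psi_{\tau_n}(z)=\psi_0(z)+O(\tau_n\|z\|^2)$. As $\psi_0$ is linear, \eqref{mean} follows from the covariances of $z$ and $z'$.

Let $\tau>0$. Then $\psi_{\tau_n}(z_n)\to\psi_\tau(z_\infty)$ whenever $z_n$ converges to a point $z_\infty$ without ties. Convergence in law and uniform integrability give the second limit in \eqref{mean}, and also the first one for $e'=e$. By linearity it remains to treat $e'\perp e$. The logarithm of the characteristic function of a centered exponential is $k(t)=-it-\log(1-it)$. It satisfies $k''(0)=-1$ and $|k'''|\le2$. Thus, for fixed $t,t'$,
\[
\sum_j\big(k(te_j+t'e_j')-k(te_j)-k(t'e_j')\big)=-tt'\ip{e}{e'}+O\Big(\sum_j|e_je_j'|\,(|e_j|+|e_j'|)\Big)=O(|e|_\infty).
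\]
Every subsequential limit of $(z,z')$ therefore has independent components, and the second is centered. Uniform integrability gives $\E\ip{\psi_{\tau_n}(z)}{z'}\to0$. This proves \eqref{mean}. Since $e'$ is arbitrary, $\|\E Y-\fa e\|\to0$.

\emph{Step 3: the fluctuation.} Let $\eta_0=n^{-1}\sum_s(Y_s-\E Y)$. H\"older's inequality gives $\E\ip{Y}{e'}^4\le C$ for all unit $e'$. In particular, the covariance matrix $\Sigma$ of $Y$ has norm at most $C$. So $\ip{\eta_0}{e}$ and $J\eta_0$ are $o_P(1)$. Also $\E\sum_j\eta_0(j)^4\le C/n$, so $|\eta_0|_\infty\to0$ in probability.

Expand $\|\eta_0\|^2$ as a double sum over states. The off-diagonal part has second moment at most $2n^{-2}{\rm Tr}\,\Sigma^2\le C/n$. The diagonal part is the average of $n$ independent copies of $\|Y-\E Y\|^2/n$. This variable has bounded second moment. Its mean tends to $\fb$, by \eqref{mean} and because $\ip{\xi_a}{\xi_b}/n\to\mathbb I_{\{a=b\}}$ in $L^2$. Hence $\|\eta_0\|^2\to\fb$ in probability, and \eqref{sumY} becomes
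\[
u/t_n=\fa e+\eta_0+o_P(1).
\]

\emph{Step 4: the reward.} Either $t_n\to0$ or $|e|_\infty\to0$, so $|u|_\infty\to0$ in probability. By Lemma \ref{lem_expand}(i),
\[
g^\sharp=\log(1+\gamma u/\bar y)+\gamma^{-1}\log(1+u/\bar y^+)=(\gamma+\gamma^{-1})u+t_n\,o_P(1).
\]
Statement 3 of Theorem \ref{thm_collapse} gives $g-Jg=g^\sharp-Jg^\sharp+t_n\,o_P(1)$. Since $Ju=0$, the lemma follows with $\eta=\eta_0+o_P(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Antos et~al.(2008)]{antos2008}
Antos, A., Szepesv\'ari, C., and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 71:89--129.

\bibitem[Arenz and Neumann(2020)]{arenz2020}
Arenz, O. and Neumann, G. (2020). Non-adversarial imitation learning and its connections to adversarial methods. arXiv:2008.03525.

\bibitem[Baird(1995)]{baird1995}
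Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}.

\bibitem[Bobkov and Ledoux(1997)]{bobkov1997}
Bobkov, S. and Ledoux, M. (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probability Theory and Related Fields}, 107:383--400.

\bibitem[Bordenave et~al.(2012)]{bordenave2012}
Bordenave, C., Caputo, P., and Chafa\"i, D. (2012). Circular law theorem for random Markov matrices. \emph{Probability Theory and Related Fields}, 152:751--779.

\bibitem[Cao et~al.(2021)]{cao2021}
Cao, H., Cohen, S.~N., and Szpruch, {\L}. (2021). Identifiability in inverse reinforcement learning. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Chafa\"i(2010)]{chafai2010}
Chafa\"i, D. (2010). The Dirichlet Markov ensemble. \emph{Journal of Multivariate Analysis}, 101:555--567.

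\bibitem[Deimling(1985)]{deimling1985}
Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer.

\bibitem[Fu et~al.(2018)]{fu2018}
Fu, J., Luo, K., and Levine, S. (2018). Learning robust rewards with adversarial inverse reinforcement learning. In \emph{International Conference on Learning Representations}.

\bibitem[Gleave and Toyer(2022)]{gleave2022}
Gleave, A. and Toyer, S. (2022). A primer on maximum causal entropy inverse reinforcement learning. arXiv:2203.11409.

\bibitem[Kang(2026)]{kang2026}
Kang, E.~H. (2026). A lecture note on offline RL and IRL, part II: Foundations of inverse reinforcement learning and dynamic discrete choice models. arXiv:2605.30843.

\bibitem[Lata{\l}a(2005)]{latala2005}
Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society}, 133:1273--1282.

\bibitem[Ng et~al.(1999)]{ng1999}
Ng, A.~Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{International Conference on Machine Learning}.

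\bibitem[Ng and Russell(2000)]{ng2000}
Ng, A.~Y. and Russell, S. (2000). Algorithms for inverse reinforcement learning. In \emph{International Conference on Machine Learning}.

\bibitem[Ni et~al.(2020)]{ni2020}
Ni, T., Sikchi, H., Wang, Y., Gupta, T., Lee, L., and Eysenbach, B. (2020). $f$-IRL: Inverse reinforcement learning via state marginal matching. In \emph{Conference on Robot Learning}.

\bibitem[Rolland et~al.(2022)]{rolland2022}
Rolland, P., Viano, L., Sch\"urhoff, N., Nikolov, B., and Cevher, V. (2022). Identifiability and generalizability from multiple experts in inverse reinforcement learning. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Schlaginhaufen and Kamgarpour(2023)]{sk2023}
Schlaginhaufen, A. and Kamgarpour, M. (2023). Identifiability and generalizability in constrained inverse reinforcement learning. In \emph{International Conference on Machine Learning}.

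\bibitem[Schlaginhaufen and Kamgarpour(2024)]{sk2024}
Schlaginhaufen, A. and Kamgarpour, M. (2024). Towards the transferability of rewards recovered via regularized inverse reinforcement learning. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Vallet(1989)]{vallet1989}
Vallet, F. (1989). The Hebb rule for learning linearly separable Boolean functions: Learning and generalization. \emph{Europhysics Letters}, 8:747--751.

\bibitem[Zhan et~al.(2024)]{zhan2024}
Zhan, S.~S., Wang, P., Wu, Q., Jiao, R., Wang, Y., Huang, C., and Zhu, Q. (2024). Enhancing inverse reinforcement learning through encoding dynamic information in reward shaping. arXiv:2410.03847.

\bibitem[Zhang et~al.(2024a)]{zhang2024a}
Zhang, Y., Liu, Q., Li, W., and Zhou, Y. (2024a). Rethinking adversarial inverse reinforcement learning: Policy imitation, transferable reward recovery and algebraic equilibrium proof. arXiv:2403.14593.

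\bibitem[Zhang et~al.(2024b)]{zhang2024b}
Zhang, Y., Zhou, W., and Zhou, Y. (2024b). On reward transferability in adversarial inverse reinforcement learning: Insights from random matrix theory. arXiv:2410.07643.

\bibitem[Ziebart(2010)]{ziebart2010}
Ziebart, B.~D. (2010). \emph{Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy}. PhD thesis, Carnegie Mellon University.

\end{thebibliography}

\end{document}
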